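# How Many Samples Do Recurrent and Feedforward Networks Need for Retrieval? A Quadratic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse token regression, each position of a length-$N$ prompt points to the few tokens that determine its label. Mousavi-Hosseini, Sanford, Wu and Erdogdu showed that Transformers learn this task from $\mathrm{polylog}(N)$ samples, whereas minimum-norm recurrent networks need $N^{c}$ samples and feedforward networks need $Nd$, where $d$ is the token dimension. Their argument gives $c\le 1/6$. We show that the correct exponent for recurrent networks is $2$. At every width and every fixed depth, minimum-norm training of their recurrent architecture has essentially trivial risk until it sees $\tilde\Omega(N^2)$ labels, and at width $4N$ it succeeds with $\tilde O(N^2)$ samples. The lower bound extends to arbitrary transition functions under mild conditions, and to training on fully labeled sequences. It rests on two estimates: retrieval requires output layers whose norms multiply to $\Omega(N)$, while $M$ labels can be memorized with both norm product and width $\tilde O(\sqrt M)$. For feedforward networks, we show that the optimal sample complexity of rotation-equivariant training, a class that includes gradient descent, is $\Theta(N^2d)$.

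## 1 Introduction

An attention layer can look up a token after reading a pointer to it. A recurrent network must store every token that might be requested later. This difference underlies several separations in model size [SHT23, BHBK24, KOU26].

Mousavi-Hosseini, Sanford, Wu and Erdogdu [MSWE25] showed that it also has a statistical cost that extra width cannot remove. On their $q$-sparse token regression ($q$STR) model, Transformers have sample complexity polylogarithmic in the sequence length $N$, while recurrent networks (RNNs) and feedforward networks (FFNs) need polynomially many samples.

Their analysis leaves the size of the gap open. For an RNN whose output network has depth $L\ge2$, it gives at best $N^{1/(3L)}$ samples. It also assumes one label per prompt, and it establishes a small constant error with a small constant probability. We therefore ask:

> *How does the sample complexity of retrieval scale with the sequence length in architectures without attention?*

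| Architecture and task | [MSWE25] | This paper |
|---|---|---|
| RNN, 1STR, one label per prompt | $\Omega(N^c)$, $c\le 1/6$ | $\tilde\Theta(N^2)$ (Theorems 5, 7) |
| RNN, 1STR, all positions labeled | no lower bound | $\tilde\Omega(N)$ (Theorem 7) |
| FFN, simple-1STR | $\Omega(Nd)$ | $\Theta(N^2d)$ (Theorem 4) |

*Table 1: Number of training prompts. The RNN upper bound uses width $4N$ and assumes $d\le N$. The earlier FFN bound concerns regularized stationary points and minimum-norm solutions, while ours concerns rotation-equivariant algorithms.*

### 1.1 Our Contributions

We sharpen the RNN and FFN lower bounds in the main theorem of [MSWE25] and prove matching upper bounds. The hard instances are the ones used there, on which the zero predictor has risk $1$.

**Theorem 1 (Informal).**

- *A minimum-norm residual ReLU RNN of any width and any fixed depth, trained on $M$ labels of the 1STR model, has risk at least $1-\tilde O((M/N^2)^{1/3})$ with probability $1-O(\sqrt M/N)$. At width $4N$, the same learning rule succeeds with $\tilde O(N^2+Nd)$ samples.*
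- *The lower bound holds for arbitrary transition functions if the output network has depth at least three, and either $d\geq\log N$ or a training error of $\sqrt M/N$ is tolerated.*
- *FFNs of any size trained by a rotation-equivariant algorithm need $\Omega(N^2d)$ samples to learn simple-1STR, and some such algorithm attains this bound.*

These RNN results use hypercube positional encodings, the choice suggested and used in [MSWE25]. Theorem 8 removes all assumptions on the encoding and the transitions. It improves the earlier exponent for every $d$ and gives at least $\tilde\Omega(N)$ when $d\ge8$.

### 1.2 Related Work

**Expressivity.** Size lower bounds for retrieval appear in [SHT23, WWHL24, BHBK24]. Kozachinskiy, Opazo and Urrutia [KOU26] handle infinite precision by treating the hidden state as the parameter of a function class. Our Proposition 6 takes the same view. Size bounds alone say nothing about how many samples a wide network needs.

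**Statistical separation.** As in [MSWE25], we compare the norm needed to generalize with the norm needed to memorize, a strategy of Parkinson et al. [POWSS24]. Our estimate of the first norm combines layer peeling [NTS15, GRS18] with a decomposition into covering numbers and local Gaussian widths, as in [Mou23]. Our FFN bound applies the symmetry method of [Ng04, WV05]. Li, Zhang and Arora [LZA21] used that method to obtain a quadratic separation from convolutional networks.

**Memorization.** Three-layer networks of width $O(\sqrt M)$ can fit $M$ labels [YSJ19]. Two-layer networks of total weight $\tilde O(\sqrt M)$ can approximately fit $M$ labels on nearly orthogonal inputs [BELM20]. We need both bounds at once, with exact interpolation. Our construction uses periodic random features [RR07], the two-ReLU gate of [BELM20], and a matrix Chernoff argument for gated features as in [OS20].

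**Notation.** We write $\sigma$ for the ReLU and $\|\Theta\|$ for the Euclidean norm of all parameters. Constants $C$ may depend on the network depths and on the constant $C_e$ of Section 4, but on nothing else. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log N$. We assume that $N$ exceeds a sufficiently large constant.

## 2 Problem Setup

**Statistical model.**

**Definition 2** ([MSWE25]). A $q$STR prompt consists of tokens $x_1,\dots,x_N\in\mathbb R^d$ and pointers $t_1,\dots,t_N\in[N]^q$. Its labels are $y_j=g(x_{t_{j1}},\dots,x_{t_{jq}})$ for a link function $g$. The model is *simple* if all positions share the same pointers.

We take $q=1$, independent tokens $x_j\sim\mathcal N(0,I_d)$, and
$$y_j=\langle u,x_{t_j}\rangle$$
for a unit vector $u$. The pointers are independent of the tokens. In Section 4 they are i.i.d. uniform on $[N]$, and in Section 3 they all coincide. Repeating each pointer $q$ times extends the lower bounds to every $q$.

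**Empirical risk minimization.** The learner receives $n$ independent prompts and the labels indexed by a set $I\subseteq[n]\times[N]$ of size $M$. There are two forms of supervision.

- Under *point-wise* supervision, one independent uniform position is labeled in each prompt, so $M=n$.
- Under *full* supervision, every position is labeled, so $M=nN$.

Let $[s]_\tau$ denote $s$ clipped to $[-\tau,\tau]$, where $\tau\in(0,\infty]$. Define
$$\hat R(\Theta)=\frac1M\sum_{(i,j)\in I}\big(\hat y^{(i)}_j-y^{(i)}_j\big)^2,\qquad R_\tau(\Theta)=\frac1N\sum_{j=1}^N\mathbb E\big([\hat y_j]_\tau-y_j\big)^2 .$$
The usual population risk is $R=R_\infty$. Our RNN upper bound clips at test time, so we prove the RNN lower bounds for every $\tau$.

Following [MSWE25], a *min-norm $\varepsilon$-ERM* is any
$$\hat\Theta\in\arg\min\{\|\Theta\|:\hat R(\Theta)\le\inf\hat R+\varepsilon\}.$$

## 3 Feedforward Neural Networks

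Let $x\in\mathbb R^{Nd}$ be the concatenation of the tokens and $t$ the shared pointer. An FFN predicts $f(t,Wx)$, where $W$ has any number of rows and $f$ is arbitrary. For an orthogonal matrix $Q$, let $QS$ be the training set $S$ with every $x$ replaced by $Qx$, keeping pointers and labels fixed.

**Definition 3.** A possibly randomized algorithm $A$ is *rotation-equivariant* if, for all $S$ and $Q$, the predictor $(t,x)\mapsto A(QS)(t,Qx)$ has the same law as $A(S)$.

Gradient descent and SGD, with or without momentum and weight decay, have this property when $W$ is initialized with i.i.d. centered Gaussian entries, independently of the other parameters. Indeed, the substitution $(x,W)\mapsto(Qx,WQ^\top)$ preserves the initial law and commutes with each update.

**Theorem 4.** *Consider simple-1STR with $t$ uniform on $[N_0]$, where $N_0\le N$. Every rotation-equivariant algorithm satisfies, for every $u$,*
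$$\mathbb E\,R\ \ge\ 1-\frac{n}{N_0(Nd-N_0+1)}.$$
*Conversely, some rotation-equivariant algorithm returns an FFN with $\mathbb E\,R\le e^{-Nd/4}$ whenever $n\ge2N_0Nd$.*

For $N_0=N$ and $d\ge2$, the lower bound is at least $1-2n/(N^2d)$. For $d=1$, the choice $N_0=\lceil N/2\rceil$ gives $1-4n/N^2$. Intuitively, each pointer value selects its own direction in $\mathbb R^{Nd}$, and only the samples with that pointer measure this direction. The proof is in Appendix A.

**Remark.** The algorithms considered in [MSWE25] may choose among stationary points or minimizers in a basis-dependent way, which Definition 3 excludes. Each of them becomes equivariant, and stays in their class, if we rotate the data at random before training and undo the rotation afterwards.

## 4 Recurrent Neural Networks

We use the bidirectional model and the normalization of [MSWE25, Section 5.2]. The state at position $j$ is $h_j=(h_j^\rightarrow,h_j^\leftarrow)$, and both parts lie in the unit ball of $\mathbb R^m$. The forward state is a function of $(x_l,t_l)_{l<j}$, and the backward state is a function of $(x_l,t_l)_{l>j}$. These functions may depend in any way on transition parameters $\Theta_h$, provided $\Theta_h=0$ is allowed. This includes LSTMs, GRUs and state space models with normalized states.

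With $z_j=(x_j,\mathrm{enc}(j,t_j))$, the output is
$$\hat y_j=W_L\,\sigma\big(\cdots\sigma(W_2\,\sigma(Uh_j+W_1z_j+b_1)+b_2)\cdots\big).\tag{1}$$
The depth is $L\ge2$ and all hidden layers have width $m$. We also use two special cases from [MSWE25].

- A *cube encoding* is $\mathrm{enc}(j,t)=(\omega_j,\omega_t)$, where $\omega_1,\dots,\omega_N\in\{\pm d_e^{-1/2}\}^{d_e}$ are distinct and $d_e\le C_e\log N$.
- *Residual ReLU transitions* have $h_1^\rightarrow=0$ and
$$h_{j+1}^\rightarrow=\Pi\big(h_j^\rightarrow+f^\rightarrow(h_j^\rightarrow,z_j)\big),$$
and symmetrically in the backward direction. Here $\Pi$ projects onto the unit ball, and $f^\rightarrow,f^\leftarrow$ are ReLU networks of width $m$ and depth $L_h\ge2$.

Residual ReLU transitions are *stable* if, in each direction, the product of the layers' operator norms is at most $1/N$, counting only the state columns of the first layer.

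### 4.1 Quadratically many samples suffice

**Theorem 5.** *Consider stable residual ReLU transitions, a cube encoding, width $m\ge4N$, and point-wise supervision with $n\geq2$. Let $\tau=\sqrt{2\log n}$. With probability at least $1-2/n$, every min-norm $\varepsilon$-ERM over this class satisfies*
$$R_\tau(\hat\Theta)\le4\varepsilon+C\,\frac{m(m+d)\log^2(nmd)}{n}.$$

The proof, in Appendix B.1, stores one number per position and counts parameters. Our main result is that no choice of width does substantially better.

### 4.2 Quadratically many samples are necessary

We first bound the resources needed for retrieval. Let
$$B(\Theta)=\|U\|_F\prod_{l=2}^L\|W_l\|_F .$$

**Proposition 6.** *For arbitrary transitions, any encoding and any $\tau$,*
$$1-R_\tau(\Theta)\le C\min\left\{\Big(\frac{B(\Theta)}N\Big)^{2/3}+\frac1N,\ \ \frac{m\log N}N\right\}.$$

Any constant improvement on the zero predictor thus requires $B=\Omega(N)$ at every width, and $m=\Omega(N/\log N)$ at every norm. The corresponding norm estimate in [MSWE25] is of order $\sqrt{N/\log m}$. Our proof, in Appendix B.2, does not rely on it.

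**Theorem 7.** *Fix a cube encoding, any width $m$, any $\varepsilon\ge0$, any $\tau$, and either form of supervision. Suppose $M\le N^2$ and put $\eta=\sqrt M/N$. Assume one of the following:*

*(a) the transitions are residual ReLU, with or without the stability constraint;*

*(b) the transitions are arbitrary, $L\ge3$, and $d\ge\log N$;*

*(c) the transitions are arbitrary, $L\ge3$, and $\varepsilon\ge\eta$.*

*Then, with probability at least $1-C\eta$, every min-norm $\varepsilon$-ERM satisfies*
$$R_\tau(\hat\Theta)\ge1-\tilde O\big((M/N^2)^{1/3}\big).$$

Learning therefore takes $\tilde\Omega(N^2)$ prompts under point-wise supervision and $\tilde\Omega(N)$ under full supervision. Case (a) contains the setting of Theorem 5, so the exponent $2$ is optimal.

To prove the theorem, we fit the training labels with a network whose width and norm product are both $\tilde O(\sqrt M)$. If the architecture is wide enough to contain this network, the minimum-norm solution is too small in norm to retrieve. Otherwise, it is too narrow to retrieve. Appendices B.3 and B.4 give the details.

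Our last theorem applies whenever the RNN lower bound of [MSWE25] does, and it drops that result's upper limits on width and norm.

**Theorem 8.** *Allow arbitrary transitions and encodings, any $m$, $d$, $\varepsilon$ and $\tau$, any $L\ge2$, and either form of supervision. Let $M\le N^2$ and $\delta\in[1/N,1)$. With probability at least $1-\delta-C/N$, every min-norm $\varepsilon$-ERM satisfies*
$$1-R_\tau(\hat\Theta)\le\begin{cases}\tilde O(M/N),&m\le M,\\[4pt] \tilde O\Big(\big(M^{1/2+4/d}\,\delta^{-2/d}/N\big)^{2/3}\Big),&m>M.\end{cases}$$

The resulting exponent is $\min\{1,2d/(d+8)\}$. It does not depend on the depth, is always at least $2/9$, and equals $1$ for $d\ge8$.

**Remark.** Theorem 7(a,b) and Theorem 8 also hold for every global minimizer of $\hat R+\lambda\|\Theta\|^2$ with $\lambda>0$. Their proofs only use that $\|\hat\Theta\|$ is at most the norm of any exact interpolant.

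## 5 Conclusion

Sparse token regression costs quadratically many samples in the sequence length, both for minimum-norm RNNs and for rotation-equivariant FFNs. Transformers need only polylogarithmically many [MSWE25].

We leave two questions open. We have no upper bound matching $\tilde\Omega(N)$ fully labeled prompts. Also, our RNN bounds concern norm minimization, and we do not know whether gradient-trained RNNs obey the same law.

## Appendix A. Proof of Theorem 4

**Lower bound.** The label is $\langle v_t,x\rangle$, where the vectors $v_t=e_t\otimes u$ are orthonormal. By equivariance and Gaussian invariance, replacing all $v_t$ by $w_t=Qv_t$ does not change the expected risk. We may therefore take $Q$ to be Haar distributed and independent of the inputs.

Fix the test pointer $t$, and let $n_t$ be the number of training prompts with this pointer. Condition on the training inputs and pointers, the labeled positions, the algorithm's randomness, and $(w_s)_{s\in[N_0]\setminus\{t\}}$. Then $w_t$ is uniform on the unit sphere of a subspace $E$ of dimension $Nd-N_0+1$.

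Let $F\subseteq E$ be spanned by the projections onto $E$ of the $n_t$ inputs with pointer $t$. The training labels depend on $w_t$ only through $P_Fw_t$. Given this projection as well, $w_t-P_Fw_t$ has a symmetric law.

For a fresh input $x$, the conditional mean of the label is thus $\langle P_Fw_t,x\rangle$. Every prediction has expected squared error at least
$$\mathbb E\|w_t-P_Fw_t\|^2=1-\frac{\mathbb E\dim F}{Nd-N_0+1}.$$
The bound follows from $\dim F\le n_t$ and $\mathbb En_t=n/N_0$.

**Upper bound.** Let row $t$ of $W$ be the minimum-norm linear interpolant of the samples with pointer $t$, and predict $(Wx)_t$. This rule is equivariant. The row is an orthogonal projection of $v_t$, so its error is at most $1$, and is almost surely $0$ if $n_t\ge Nd$. When $n\ge2N_0Nd$, Chernoff's bound gives $\mathbb P(n_t<Nd)\le e^{-n/(8N_0)}\le e^{-Nd/4}$. ∎

## Appendix B. Proofs of Section 4

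The standard facts we use are stated in Appendix C.

### B.1 Proof of Theorem 5

Put $\nu=nmd$ and $G=\nu^2$. Call a prompt *regular* if $\max_j\|x_j\|\le G$. By Markov's inequality, a prompt is irregular with probability at most $Nd/G^2\le n^{-3}$. Hence all training prompts are regular with probability at least $1-1/n$.

**Approximation.** Define
$$\mathrm{sel}(s,\gamma)=\sigma(s-\gamma)-\sigma(-s-\gamma),\qquad\gamma_k(\omega)=Gd_e(1-\langle\omega_k,\omega\rangle).$$
The selector equals $s$ if $\gamma=0$ and vanishes if $\gamma\ge|s|$. Also, $\gamma_k(\omega_k)=0$ and $\gamma_k(\omega_j)\ge2G$ for $j\ne k$.

Write $g_j=\langle u,x_j\rangle$. In both directions, use the transition
$$f(h,z_j)=\frac1{NG}\sum_{k=1}^N\mathrm{sel}(g_j,\gamma_k(\omega_j))\,e_k .$$
It ignores $h$, so it is stable. On a regular prompt it equals $g_je_j/(NG)$, and the projection $\Pi$ never acts. Therefore
$$\bar h_j:=NG(h_j^\rightarrow+h_j^\leftarrow)=\sum_{k\ne j}g_ke_k .$$
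The output network
$$\hat y_j=\sum_{k=1}^N\mathrm{sel}\big((\bar h_j)_k,\gamma_k(\omega_{t_j})\big)+\sum_{k=1}^N\mathrm{sel}\big(g_j,\gamma_k(\omega_{t_j})+\gamma_k(\omega_j)\big)$$
has $4N$ neurons and returns $g_{t_j}$. Any additional layers pass values along through $s=\sigma(s)-\sigma(-s)$.

This RNN has norm at most $\nu^C$. So if the training prompts are regular, then $\hat R(\hat\Theta)\le\varepsilon$, and $\hat\Theta$ lies in the set $\mathcal T$ of stable parameters of norm at most $\nu^C$.

**Generalization.** A fixed-depth ReLU network with inputs and weights bounded by $\nu^C$ is $\nu^{C'}$-Lipschitz in its parameters. For $\Theta,\Theta'\in\mathcal T$ and a regular prompt, stability and nonexpansiveness of $\Pi$ give
$$\|h^\rightarrow_{j+1}(\Theta)-h^\rightarrow_{j+1}(\Theta')\|\le(1+1/N)\|h^\rightarrow_j(\Theta)-h^\rightarrow_j(\Theta')\|+\nu^{C'}\|\Theta-\Theta'\|.$$
The same holds backwards. Since $(1+1/N)^N\le e$, the outputs are $\nu^{C''}$-Lipschitz on $\mathcal T$.

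Consider the losses
$$\ell_\Theta=([\hat y_j]_\tau-[y_j]_\tau)^2\,\mathbf 1[\text{regular}]\in[0,4\tau^2].$$
There are $O(m(m+d))$ parameters, so this class has a uniform $1/n$-net of log-cardinality $O(m(m+d)\log\nu)$. Apply Bernstein's inequality on the net, using $\mathrm{Var}\,\ell\le4\tau^2\mathbb E\ell$. With probability at least $1-1/n$, all $\Theta\in\mathcal T$ satisfy
$$\mathbb E\ell_\Theta\le2\hat{\mathbb E}\ell_\Theta+C\tau^2m(m+d)\log(\nu)/n,$$
where $\hat{\mathbb E}$ is the training average.

Clipping is a contraction, so $\hat{\mathbb E}\ell_{\hat\Theta}\le\varepsilon$. Finally,
$$R_\tau(\Theta)\le2\mathbb E\ell_\Theta+8\tau^2n^{-3}+2\mathbb E(|y_j|-\tau)_+^2,$$
and the last expectation is at most $e^{-\tau^2/2}=1/n$. ∎

### B.2 Proof of Proposition 6

Fix a position $j$ and condition on $x_j$. The vector $g=(\langle u,x_t\rangle)_{t\ne j}$ is standard Gaussian in $\mathbb R^{N-1}$.

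For $v\in\mathbb R^m$, let $\Psi(v)\in\mathbb R^{N-1}$ list the clipped outputs (1) over the pointer values $t\ne j$, with $Uh_j$ replaced by $v$. The map $\Psi$ is deterministic given $x_j$. Set
$$\mathcal E=\{Uh:\|h\|\le\sqrt2\},\qquad Z(T)=\sup_{\theta\in T}\big(2\langle g,\theta\rangle-\|\theta\|^2\big).$$
The state $h_j$ does not depend on $t_j$. Averaging over $t_j$, the conditional risk at position $j$ is at least
$$\frac1N\mathbb E\|g-\Psi(Uh_j)\|^2\ \ge\ \frac{N-1-\mathbb EZ(\Psi(\mathcal E))}N.\tag{2}$$
We bound $\mathbb EZ(\Psi(\mathcal E))$ in two ways. Below, $w(T)=\mathbb E\sup_{\theta\in T}\langle g,\theta\rangle$ denotes Gaussian width.

**Step 1: the image of a small ball.** Let $\Lambda=\prod_{l\ge2}\|W_l\|_F$. We claim that every ball $\mathcal B\subset\mathbb R^m$ of radius $r$ satisfies
$$w(\Psi(\mathcal B))\le2r\sqrt N\,\Lambda.\tag{3}$$

Write the points of $\mathcal B$ as $v_0+\delta$ with $\|\delta\|\le r$. At pointer $t$, neuron $s$ of the first layer has preactivation $a_{ts}+\delta_s$, where $a_{ts}$ is deterministic. Put
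$$G_s=\sup_{\xi\in\mathbb R}\Big|\sum_{t\ne j}g_t\,\mathbf 1[a_{ts}+\xi>0]\Big|.$$
After sorting the $a_{ts}$ over $t$, this is bounded by the maximal absolute partial sum of a Gaussian random walk. Doob's inequality gives $\mathbb EG_s^2\le4N$. Since $\sigma(a+\delta_s)-\sigma(a)=\int_0^{\delta_s}\mathbf 1[a+\xi>0]\,d\xi$, we have
$$\Big|\sum_{t\ne j}g_t\big(\sigma(a_{ts}+\delta_s)-\sigma(a_{ts})\big)\Big|\le|\delta_s|\,G_s.$$

The preactivations of neuron $k$ in layer $l$, listed over $t\neq j$, trace out a subset of $\mathbb R^{N-1}$ as $\delta$ varies. Let $w_k^{(l)}$ be its Gaussian width. Translation invariance and Cauchy–Schwarz yield
$$w_k^{(2)}\le\mathbb E\sup_{\|\delta\|\le r}\sum_s|(W_2)_{ks}|\,|\delta_s|\,G_s\le r\,\mathbb E\Big(\sum_s(W_2)_{ks}^2G_s^2\Big)^{1/2}\le2r\sqrt N\,\|(W_2)_{k,:}\|.$$
Thus $\|w^{(2)}\|\le2r\sqrt N\|W_2\|_F$.

Gaussian width is subadditive and invariant under reflection and translation. By Lemma 12(i), applying $\sigma$ does not increase it. Hence
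$$w_k^{(l+1)}\le\sum_s|(W_{l+1})_{ks}|\,w_s^{(l)},\qquad\text{so}\qquad\|w^{(l+1)}\|\le\|W_{l+1}\|_F\,\|w^{(l)}\|.$$
Clipping is also a contraction, and (3) follows.

**Step 2: the norm bound.** The Gaussian width of $\mathcal E$ is at most $\sqrt2\|U\|_F$. By Lemma 12(ii), $\mathcal E$ is covered by balls $\mathcal B_1,\dots,\mathcal B_J$ of radius $r$ with $\log J\le C\|U\|_F^2/r^2$. Jensen's inequality, Lemma 12(iii) and (3) give
$$\mathbb EZ(\Psi(\mathcal E))\le2\log\sum_{i=1}^J\mathbb E\,e^{Z(\Psi(\mathcal B_i))/2}\le\frac{C\|U\|_F^2}{r^2}+4r\sqrt N\Lambda.$$
Choose $r^3=\|U\|_F^2/(\sqrt N\Lambda)$, or take a limit if $B=0$. The right side is then at most $CN^{1/3}B^{2/3}$. Substituting into (2) proves the first bound.

**Step 3: the width bound.** We count activation patterns layer by layer, as in [BMM98]. Clipping is one further ReLU layer with two neurons.

Once the patterns of the earlier layers are fixed for all pointers, the next layer has at most $2mN$ preactivations, each affine in $v\in\mathbb R^m$. By the standard count for hyperplane arrangements, they have at most $\sum_{i\le m}\binom{2mN}{i}\le(2eN)^m$ activation patterns. So $\Psi(\mathbb R^m)$ lies in a union of $J\le(2eN)^{Lm}$ linear subspaces $V_i$, each of dimension at most $m+1$.

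Now $Z(V_i)=\|P_{V_i}g\|^2$, so $\mathbb Ee^{Z(V_i)/4}\le2^{(m+1)/2}$. It follows that
$$\mathbb EZ(\Psi(\mathcal E))\le4\log J+2(m+1)\log2\le Cm\log N.$$
Together with (2), this proves the second bound. ∎

### B.3 Interpolation with small width and small norm

Consider a ReLU network with biases only in its first layer. Its *cost* is the product of the Frobenius norms of its layers, with the bias counted as a column of the first matrix.

**Lemma 9.** *Let $m\ge2$. A network of depth between $2$ and $L$, width at most $m$ and cost at most $A$ can be written in the form (1) with squared parameter norm at most $2LA^{2/L}$. Conversely, every RNN satisfies $B(\Theta)\le(\|\Theta\|^2/L)^{L/2}$.*

**Proof.** Extend the network to depth $L$ by carrying the positive and negative parts of its output. This multiplies the cost by at most $2^{L/2}$. By homogeneity, we can then rescale the layers to have equal norms without changing the function. The converse is the AM–GM inequality. ∎

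Let the index set $I$, of size $M\le N^2$, be partitioned into blocks. Call vectors $(\phi_a)_{a\in I}$ *$\Gamma$-good*, where $\Gamma\geq1$, if:

- $\|\phi_a\|\le2$ for every $a$;
- the matrix $\Phi$ with rows $\phi_a$ satisfies $\|\Phi\|_{\rm op}^2\le\Gamma$;
- the Gram matrix of each block has smallest eigenvalue at least $1/12$.

Good features allow arbitrary labels to be interpolated cheaply.

**Lemma 10.** *Let $c_a\in\{0,1\}^D$, and let the blocks be the level sets of $a\mapsto c_a$. If $(\phi_a)$ is $\Gamma$-good, then for every $y\in\mathbb R^I$ there is a network of width $O(D\Gamma\log(2M))$ with*
$$v^\top\sigma\big(P(\phi_a,c_a,1)\big)=y_a\quad\text{for all }a,\qquad\|v\|\,\|P\|_F\le CD^2\|y\|.$$

**Proof.** Let $k=\lceil96\Gamma\log(2M)\rceil$, and draw $s_1,\dots,s_k$ independently and uniformly from $\{0,1\}^D$. Put
$$S_l=\mathrm{diag}\big((-1)^{\langle s_l,c_a\rangle}\big)_{a\in I},\qquad K=\sum_{l=1}^kS_l\Phi\Phi^\top S_l.$$
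Each summand has norm at most $\Gamma$. By orthogonality of parities, its expectation is the block-diagonal part of $\Phi\Phi^\top$. Lemma 13 therefore gives a choice of the $s_l$ with $\lambda_{\min}(K)\ge k/24$.

Set $\Delta_l=\Phi^\top S_lK^{-1}y$. Then
$$y_a=\sum_l(-1)^{\langle s_l,c_a\rangle}\langle\Delta_l,\phi_a\rangle,\qquad\sum_l\|\Delta_l\|^2=y^\top K^{-1}y\le\frac{24\|y\|^2}k.\tag{4}$$

It remains to implement (4). For $e\in\{0,\dots,D\}$, we have $(-1)^e=\sum_{r=0}^D\beta_r\mathbf 1[e\ge r]$, where $\beta_0=1$ and $\beta_r=2(-1)^r$ for $r\ge1$. Whenever $|s|\le|\gamma|$, we also have
$$s\,\mathbf 1[\gamma>0]=\tfrac12\big(\sigma(\gamma+s)-\sigma(\gamma-s)\big).$$
Apply this identity with
$$s=\langle\Delta_l,\phi_a\rangle,\qquad\gamma=4\|\Delta_l\|\big(\langle s_l,c_a\rangle-r+\tfrac12\big),$$
which satisfy $|s|\le2\|\Delta_l\|\le|\gamma|$.

We obtain $2k(D+1)$ neurons whose output weights have magnitude at most $1$. Each neuron associated with $l$ has squared input norm $O(D^2\|\Delta_l\|^2)$. Hence $\|v\|^2=O(kD)$ and $\|P\|_F^2=O(D^3\|y\|^2/k)$. ∎

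One hidden layer turns separated points into good features. Let $\psi$ be the $2$-periodic function with $\psi(s)=1-2|s|$ on $[-1,1]$. For an integer $H\geq1$, its restriction to $[-H,H]$ is a linear combination, with coefficients at most $4$ in magnitude, of the neurons
$$\sigma(1)\quad\text{and}\quad\sigma(s-r),\qquad r=-H,\dots,H-1.\tag{5}$$

**Lemma 11.** *Let $(\xi_a)_{a\in I}$ have dimension and norms $O(\log N)$, and pairwise distances at least $\rho\in(0,1]$. Suppose all blocks have size at most $\mu$, and let $p$ be an integer with $200\mu\log N\le p\le N^3$. Then there are features $\phi_a=V\sigma(W(\xi_a,1))\in\mathbb R^p$ that are $\tilde O(1+M/p)$-good, where $W$ has $\tilde O(p/\rho)$ rows, $\|W\|_F\le1$, and $\|V\|_{\rm op}=\tilde O(\rho^{-2})$.*

**Proof.** Put $\kappa=\sqrt{\log(2M)}/\rho$. For $l\le p$, independently draw $w_l$ with i.i.d. $\mathcal N(0,\kappa^2)$ entries and $b_l$ uniform on $[0,2]$. Set
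$$\phi_a=p^{-1/2}\big(\psi(\langle w_l,\xi_a\rangle+b_l)\big)_{l\le p},$$
so that $\|\phi_a\|\le1$.

The function $\psi$ is even, with mean $0$ and mean square $1/3$. Hence $\psi(s)=\sum_{k\ge1}\alpha_k\cos(\pi ks)$ with $\sum_k\alpha_k^2/2=1/3$, and
$$\mathbb E\langle\phi_a,\phi_{a'}\rangle=\sum_{k\ge1}\frac{\alpha_k^2}2\exp\big(-\pi^2k^2\kappa^2\|\xi_a-\xi_{a'}\|^2/2\big).$$
This equals $1/3$ for $a=a'$ and lies in $[0,1/(6M)]$ otherwise. The spectrum of $\mathbb E\Phi\Phi^\top$ thus lies in $[1/6,1/2]$.

The matrix $\Phi\Phi^\top$ is a sum of $p$ independent positive semidefinite matrices of norm at most $M/p$. Their restrictions to a block have norm at most $\mu/p$. By Lemma 13 and Gaussian tail bounds, each of the following events fails with probability at most $1/4$:

1. Every block has smallest Gram eigenvalue at least $1/12$. The union bound here is $Me^{-p/(48\mu)}$.
2. $\|\Phi\|_{\rm op}^2\le3+(M/p)\log_2(4M)$.
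3. $\max_l\|w_l\|\le C\kappa\sqrt{\log N}$.

Fix a realization satisfying all three. The arguments of $\psi$ are bounded by an integer $H=\tilde O(1/\rho)$. Expand each feature using (5), and absorb the factor $p^{-1/2}$ into $W$. Then $\|W\|_F^2=\tilde O(\rho^{-3})$. The rows of $V$ have disjoint supports, so $\|V\|_{\rm op}^2\le16(2H+1)$. Rescaling $W$ and $V$ completes the proof. ∎

### B.4 Proof of Theorem 7

We prove the following claim.

> There is a deterministic $m_0=\tilde O(\sqrt M)$ such that, for $m\ge m_0$ and with probability at least $1-C\eta$, some admissible $\Theta_0$ has $\hat R(\Theta_0)\le\varepsilon$ and $\|\Theta_0\|^2=\tilde O(M^{1/L})$.

The claim implies the theorem. If $m\ge m_0$, then $\|\hat\Theta\|\le\|\Theta_0\|$, and Lemma 9 gives $B(\hat\Theta)=\tilde O(\sqrt M)$. Proposition 6 then yields $1-R_\tau\le\tilde O(\eta^{2/3})$. If $m<m_0$, its width bound yields $1-R_\tau\le\tilde O(\eta)\le\tilde O(\eta^{2/3})$.

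**Step 1: properties of the sample.** The *cell* of a label $a=(i,j)$ is the pair $(j,t_j^{(i)})$. We use the cells as blocks. They are encoded injectively by
$$c(j,t)=\tfrac12\big(\mathbf 1+\sqrt{d_e}\,\mathrm{enc}(j,t)\big)\in\{0,1\}^{2d_e}.$$
Let $\mu=\lceil6\log_2N\rceil$, and consider three events.

- **(E1)** The label vector satisfies $\|y\|^2\le8M\log N$.
- **(E2)** For all $j,j',t\in[N]$, at most $\mu$ prompts $i$ have $(i,j)\in I$ and $t_{j'}^{(i)}=t$. In particular, each cell contains at most $\mu$ labels.
- **(E3)** Every label $(i,j)$ has a neighboring position $j'\in\{j-1,j+1\}\cap[N]$ such that $t^{(i')}_{j'}\ne t^{(i)}_{j'}$ for all other labels $(i',j)$ in its cell.

Event (E1) fails with probability at most $2/N^2$, by a Gaussian tail bound for each label.

Under either form of supervision, $(i,j)\in I$ has probability $M/(nN)$, independently across $i$ and independently of the prompts. Each count in (E2) is therefore binomial with mean $M/N^2\le1$. So (E2) fails with probability at most $N^32^{-\mu}\le N^{-3}$.

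An interior label can violate (E3) in two ways. Either one other prompt labeled at $j$ matches three of its pointers, or two other such prompts match two pointers each. Together these have probability at most $M/N^4+(M/N^3)^2\le2M/N^4$. A label at $j\in\{1,N\}$ violates (E3) with probability at most $M/N^3$, and the expected number of these labels is $2M/N$. Thus (E3) fails with probability at most $4M^2/N^4$.

Since $1/N\le\eta\le1$, all three events hold with probability at least $1-C\eta$. We assume them from now on.

We also record a fact about the tokens. Let $d'=\min\{d,\lceil\log N\rceil\}$, and let $\bar x_a$ consist of the first $d'$ coordinates of $x_j^{(i)}$. Two of these vectors lie within distance $\rho$ with probability at most $\rho^{d'}$. Hence, with probability at least $1-\delta-1/N$,
$$\max_a\|\bar x_a\|\le C\log N,\qquad\min_{a\ne a'}\|\bar x_a-\bar x_{a'}\|\ge(\delta/M^2)^{1/d'}.\tag{6}$$

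Set $p=\lceil\sqrt M+C_0\mu^2\log N\rceil$, where $C_0$ is a large constant. Both $p$ and $1+M/p$ are $\tilde O(\sqrt M)$.

**Step 2: three layers fit separated inputs.** Suppose that $O(\log N)$ fixed coordinates of $(h_j,z_j)$ form vectors $\xi_a$ satisfying Lemma 11 with $1/\rho=\tilde O(1)$. Take $V,W$ from that lemma and $v,P$ from Lemma 10. Compose them as follows.

1. The first layer outputs $(\sigma(W(\xi,1)),c,1)$. This is possible because $c$ is nonnegative and affine in $z$. The layer has Frobenius norm $\tilde O(1)$.
2. The second layer has matrix $P\,\mathrm{diag}(V,\mathrm{Id})$, of Frobenius norm $\tilde O(\|P\|_F)$.
3. The third layer is $v^\top$.

This network interpolates the labels. Its width is $\tilde O(\sqrt M)$, and its cost is $\tilde O(\|y\|)=\tilde O(\sqrt M)$. For $L\ge3$, Lemma 9 converts it into an output network of squared norm $\tilde O(M^{1/L})$.

**Step 3: cases (b) and (c).** Set $\Theta_h=0$.

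In case (b), take $\xi_a=\bar x_a$ and $\delta=1/N$ in (6). Since $M^2/\delta\le N^5$ and $d'\ge\log N$, the separation is at least $e^{-5}$. Step 2 proves the claim.

In case (c), apply Step 2 to one representative of each occupied cell, with $\xi=\mathrm{enc}(j,t)$. These points are $2/\sqrt{d_e}$-separated. The target is the label if the cell contains exactly one, and $0$ otherwise.

Given the pointers and $I$, each label is standard Gaussian. A label shares its cell with probability at most $M/N^2$. Hence $\mathbb E\big[\hat R(\Theta_0)\mathbf 1[\text{(E1)–(E3)}]\big]\le\eta^2$. Since $\varepsilon\ge\eta$, Markov's inequality gives $\hat R(\Theta_0)\le\varepsilon$ outside a further event of probability $\eta$.

**Step 4: case (a) with $L\ge3$.** Here we use the states to distinguish labels within a cell. Let $\theta_j$ be a unit vector determined by $(j,t_j)$, padded with zeros to dimension $m$. In both directions, use the transition
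$$f(h,z_j)=A\theta_j,\qquad A\ge3.$$
It ignores $h$, so it is stable. Because $\|h+A\theta_j\|\ge A-1>1$, the projection normalizes every update. It follows that
$$\|h_{j+1}^\rightarrow-\theta_j\|\le\frac2A,\qquad h_{j+1}^\rightarrow=\sum_{r=0}^{j-1}\gamma_{j,r}\,\theta_{j-r},\qquad0\le\gamma_{j,r}\le\frac A{(A-1)^{r+1}}\le2^{1-r}.\tag{7}$$
The coefficients may depend on the prompt. The backward states satisfy the symmetric statements.

For $L\ge3$, take $\theta_j=\omega_{t_j}$ and $A=4\sqrt{d_e}$. These transitions are linear, and can be implemented with width and squared norm $\tilde O(1)$. Let $\xi_a$ consist of $\mathrm{enc}(j,t_j)$ and the first $d_e$ coordinates of each state.

Labels in different cells are at distance at least $2/\sqrt{d_e}$. By (E3) and (7), labels in the same cell are at distance at least $2/\sqrt{d_e}-4/A=1/\sqrt{d_e}$. Step 2 proves the claim.

**Step 5: case (a) with $L=2$.** Now the states themselves must be good features. Draw independent uniform $s'_1,\dots,s'_p\in\{0,1\}^{2d_e}$, and use the transitions of Step 4 with
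$$\theta_j=\chi(c(j,t_j)),\qquad\chi(c)=p^{-1/2}\big((-1)^{\langle s'_l,c\rangle}\big)_{l\le p},\qquad A=C_0\mu.$$
Since $(-1)^e=\psi(e)$ for integers $e$, expansion (5) implements each coordinate with $O(d_e)$ neurons and weights $\tilde O(1)$. Any earlier layers simply pass $c$ along. The transitions therefore have width and squared norm $\tilde O(p)=\tilde O(\sqrt M)$.

For $|r|<N$, let $X_r$ be the matrix whose row $(i,j)\in I$ is $\theta^{(i)}_{j+r}$, or zero if $j+r\notin[N]$. Conditionally on the sample, $X_rX_r^\top$ is a sum of $p$ independent positive semidefinite matrices of norm at most $M/p$. Its expectation is a direct sum of all-ones blocks and a zero block. By (E2), the all-ones blocks have size at most $\mu$.

By Lemma 13, Hoeffding's inequality and a union bound, we can fix the $s'_l$ so that
$$\max_r\|X_r\|_{\rm op}^2\le6\mu+C\frac Mp\log N,\qquad|\langle\chi(c),\chi(c')\rangle|\le C\sqrt{\frac{\log N}p}\tag{8}$$
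for all pairs of distinct cells among the $N^2$ possible ones.

Put $\phi_{(i,j)}=h_j^{(i)}$, so that $\|\phi_a\|\le\sqrt2$. By (7), each half of $\Phi$ is a sum of matrices $X_r$, multiplied on the left by diagonal matrices of geometrically decaying norm. Hence
$$\|\Phi\|_{\rm op}^2\le C\max_r\|X_r\|_{\rm op}^2=\tilde O(\sqrt M).$$

Now fix a cell at position $j$, and define matrices indexed by its labels:
$$G^\pm_{ii'}=\mathbf 1\big[t^{(i)}_{j\pm1}=t^{(i')}_{j\pm1}\big],$$
with $G^\pm=0$ if $j\pm1\notin[N]$. Each nonzero $G^\pm$ is a direct sum of all-ones blocks, so it dominates the coordinate projection onto its singleton blocks. By (E3), every label is a singleton in at least one of the two matrices. Thus $\lambda_{\min}(G^-+G^+)\ge1$.

By (7) and (8), the Gram matrix of the cell differs entrywise from $G^-+G^+$ by at most $C(1/A+\sqrt{\log N/p})$. For large $C_0$, this is at most $1/(2\mu)$. The cell has at most $\mu$ labels, so its Gram matrix has smallest eigenvalue at least $1/2$.

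The features are therefore $\tilde O(\sqrt M)$-good. Since $c$ is affine in $z$ with coefficients $\tilde O(1)$, Lemma 10 gives a two-layer interpolant of width and cost $\tilde O(\sqrt M)$. By Lemma 9, the whole RNN has squared norm $\tilde O(M^{1/2})$. This proves the claim in the last case. ∎

### B.5 Proof of Theorem 8

For $m\le M$, apply the width bound of Proposition 6.

Suppose $m>M$. Assume (E1) and (6), neither of which involves the encoding. The separation $\rho$ in (6) satisfies $1/\rho\le e^5(M^2/\delta)^{1/d}$.

Apply Lemma 11 to $\xi_a=\bar x_a$, with a single block and $p=\lceil200M\log N\rceil$. The vector $\alpha=\Phi^\top(\Phi\Phi^\top)^{-1}y$ has norm at most $\sqrt{12}\|y\|$. So the two-layer network $\alpha^\top V\sigma(W(\xi,1))$ interpolates the labels, with cost at most some
$$A=\tilde O(\sqrt M\rho^{-2})=\tilde O\big(M^{1/2+4/d}\,\delta^{-2/d}\big).$$

To reduce its width, normalize the input weights of each neuron, including the bias, to unit length. By Cauchy–Schwarz, the output weights then have $\ell_1$ norm at most $A$. Thus $y/A\in\mathbb R^M$ lies in the convex hull of the signed activation vectors of these neurons. By Carathéodory's theorem, $M+1\le m$ of them suffice. Balancing the input and output norms of each remaining neuron gives cost at most $A$ again.

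Set $\Theta_h=0$. Lemma 9 then gives an interpolating RNN of squared norm at most $2LA^{2/L}$, and hence $B(\hat\Theta)\le2^{L/2}A$. The norm bound of Proposition 6 finishes the proof. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 12.** *Let $T\subset\mathbb R^k$ be nonempty and bounded, let $g$ be standard Gaussian, and put $w(T)=\mathbb E\sup_{\theta\in T}\langle g,\theta\rangle$.*

*(i) (Sudakov–Fernique [Ver18, Chapter 7].) If $F$ is $1$-Lipschitz, then $w(F(T))\le w(T)$.*

*(ii) (Sudakov minoration [Ver18, Chapter 7].) For every $r>0$, the set $T$ is covered by at most $\exp(Cw(T)^2/r^2)$ Euclidean balls of radius $r$.*

*(iii) ([McM91, Vit96]; see also [Mou23].)*
$$\mathbb E\exp\Big(\sup_{\theta\in T}\big(\langle g,\theta\rangle-\|\theta\|^2/2\big)\Big)\le e^{w(T)}.$$

**Lemma 13** (Matrix Chernoff [Tro12, Theorem 1.1]). *Let $X$ be a sum of independent positive semidefinite $k\times k$ matrices, each of operator norm at most $r$.*

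*(i) If $\lambda_{\min}(\mathbb EX)\ge\lambda$, then $\mathbb P(\lambda_{\min}(X)\le\lambda/2)\le ke^{-\lambda/(8r)}$.*

*(ii) If $s\ge6\lambda_{\max}(\mathbb EX)$, then $\mathbb P(\lambda_{\max}(X)\ge s)\le k\,2^{-s/r}$.*
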